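\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Ch}{\widehat{\mathcal{C}}}
\newcommand{\Opt}{\widehat{\bs W}^{*}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{No mini-batch normalization guarantees\\ a better initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batch normalization makes a neural network invariant under rescaling of its weights. Santurkar et al.\ (2018) deduced that it brings the optimum closer to the initialization, and Dannemann and Junike (2025) gave a counterexample. We show that the claim fails for every continuous, scale-invariant normalization of mini-batches that correlates positively with its input. It fails at every batch size, even with a bias, trainable scale and shift, and centered, whitened data. We also determine how small the defect can be made. Consider one linear neuron, batch size $M$ and inputs of squared norm at most $K$. The distortion of a normalization is the worst-case squared angle between the true optimum and weights whose normalized cost is no larger. Up to absolute constants, the smallest possible distortion is $(1-1/K)^M$, while batch normalization has distortion $\min(1,K/M)^2$.\\
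\textbf{Keywords:} neural network, batch normalization, initialization, minimax bound, priority sampling
\end{abstract}

\section{Introduction}

The training of a neural network starts from random weights and moves them towards an optimum of a cost function. Each step uses only a small random batch of the data.

Batch normalization (BN), see \cite{IS}, standardizes the output of a neuron over the current batch. This makes the cost independent of the length of the weight vector. The authors of \cite[Lemma 4.5]{STIM} conclude that the initial weights are closer to an optimum with BN than without it. Dannemann and Junike \cite{DJ} refute this with a single linear neuron and identify the error: an optimum before BN need not be an optimum after BN.

Their example has no bias and uses all data in one batch. Once the neuron has a bias, one full batch preserves the optimal direction, compare \cite{CLS,Koh} and \cite[Section 4]{STIM}. Smaller batches behave differently. They change the objective \cite{LL}, bias the gradient \cite[Section 3.2]{Chi}, make the expected output nonlinear \cite[Appendix B]{HP} and move the optima of linear networks \cite{WYS}. All these results concern the particular formula used in BN. However, the argument in \cite{STIM} needs only scale invariance and preservation of the optimum, and \cite[Section 3.3]{STIM} proposes to explore other normalizations. We therefore ask whether some other normalization makes the lemma true, and if not, how close one can get.

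We answer both questions for the linear neuron with squared loss considered in \cite{DJ}. First, every continuous, scale-invariant normalization that correlates positively with its input has a counterexample. The initialization $W_0$ can be optimal without normalization while every local optimum with normalization is at distance almost $\Vert W_0\Vert$, the largest possible value. Second, the distortion $\Delta_\Phi$ of a normalization $\Phi$, see Definition \ref{def:dist}, satisfies
\begin{equation}\label{eq:main}
\frac1{82}\Big(1-\frac1K\Big)^M\le\inf_\Phi\Delta_\Phi\le12\Big(1-\frac1K\Big)^M
\end{equation}
for all batch sizes $M\ge2$ and all bounds $K\ge4$ on the squared norm of the whitened inputs. The lower bound uses at most seven distinct samples in the plane. The upper bound holds in every dimension, for an explicit normalization that does not depend on $K$. It is built from priority sampling \cite{DLT}. We know of no earlier lower bound that covers all normalizations, and of no earlier normalization shown to have exponentially small distortion.

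Section \ref{sec:def} contains the definitions and Section \ref{sec:counter} the counterexample. Sections \ref{sec:lower} and \ref{sec:upper} prove the two halves of (\ref{eq:main}). In Section \ref{sec:BN}, we compare the result with BN.

\section{Neurons and normalizations}\label{sec:def}

Throughout, $M\ge2$ is an integer, $K\ge4$ is real and
\[
\delta=(1-1/K)^M .
\]
The symbols $\Vert\cdot\Vert$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product.

\begin{defn}
A \emph{learning distribution} is the law of a pair $(\bs x,y)$ in $\R^p\times\R$, where $p\ge2$. Put $W^*=\E[y\bs x]$. The distribution is \emph{$K$-regular} if
\[
\E\bs x=0,\quad \E y=0,\quad \E[\bs x\bs x^{\intercal}]=\mathrm{Id},\quad \Vert\bs x\Vert^2\le K,\quad 0<\E y^2\le2\Vert W^*\Vert^2 .
\]
\end{defn}

The last condition says that a linear function explains at least half of the variance of $y$. A finite learning set is identified with the uniform distribution on its samples. The \emph{standard network} is one neuron with the identity as activation function. On a $K$-regular distribution its cost is
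\[
\mathcal C(\bs w,b)=\E\big(\langle\bs w,\bs x\rangle+b-y\big)^2=\Vert\bs w-W^*\Vert^2+b^2+\text{const},
\]
so $W^*$ is its only locally optimal weight vector.

Next, we define normalizations. They may use an auxiliary random vector $\bs u$, which is uniform on $(0,1)^M$ and independent of the data. A vector is called \emph{constant} if all its entries are equal.

\begin{defn}\label{def:norm}
A \emph{normalization} is a bounded measurable function $\Phi:\R^M\times(0,1)^M\to\R^M$ such that, for every $\bs u$,
\begin{enumerate}
\item $\Phi(c\bs z,\bs u)=\Phi(\bs z,\bs u)$ for all $\bs z$ and all $c>0$,
\item $\Phi(\cdot,\bs u)$ is continuous at every non-constant $\bs z$.
\end{enumerate}
It is \emph{positive} if $\E_{\bs u}\langle\Phi(\bs z,\bs u),\bs z\rangle>0$ for every non-constant $\bs z$. We usually omit the argument $\bs u$.
\end{defn}

\begin{example}
Let $\mu=\frac1M\sum_m z_m$ and $\sigma^2=\frac1M\sum_m(z_m-\mu)^2$. BN is given by $\Phi_m(\bs z)=(z_m-\mu)/\sigma$, with $\Phi(\bs z)=0$ if $\sigma=0$. It is a positive normalization. So are division by the root mean square of the batch and the $\ell_1$, $\ell_2$ and $\ell_\infty$ variants in \cite[Section 3.3]{STIM}.
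\end{example}

\begin{defn}
A \emph{batch} consists of $M$ independent samples. If $z$ is a real function of a sample, then $\bs z=(z_1,\dots,z_M)$ denotes its values on the batch. Let $J$ be an independent uniform index in $\{1,\dots,M\}$. For $\bs w\neq0$ and $z=\langle\bs w,\bs x\rangle$, the cost of the \emph{normalized network} is
\[
\Ch(\bs w,\gamma,\beta)=\E\big(\gamma\Phi_J(\bs z)+\beta-y_J\big)^2,\qquad\gamma,\beta\in\R .
\]
The set of weights $\bs w$ that occur in its local minima is denoted by $\Opt$.
\end{defn}

This is the expected cost of a random batch, as in \cite{LL}. Since $y$ is centered, minimizing over $\gamma$ and $\beta$ gives
\begin{equation}\label{eq:rho}
\Ch(\bs w):=\min_{\gamma,\beta}\Ch(\bs w,\gamma,\beta)=\E y^2-\rho(z,y)^2,\qquad
\rho(z,y)=\frac{\E[\Phi_J(\bs z)y_J]}{\sqrt{\Var\Phi_J(\bs z)}},
\end{equation}
where $\rho=0$ if the variance vanishes. Note that $\rho$ is linear in $y$.

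\begin{defn}\label{def:dist}
The \emph{distortion} of $\Phi$ is
\[
\Delta_\Phi=\sup\big\{\sin^2\angle(\bs w,W^*):\ \bs w\ne0,\ \Ch(\bs w)\le\Ch(W^*)\big\},
\]
where the supremum also runs over all $K$-regular learning distributions.
\end{defn}

Thus $\Delta_\Phi$ measures how wrong a direction can be and still look at least as good as $W^*$ to the normalized network. In particular, it bounds the error of every global optimum.

\begin{rem}
Definition \ref{def:norm} requires neither smoothness nor symmetry, and $\Phi$ may depend on $K$. It does not cover methods that keep statistics from earlier batches, such as \cite{Chi}, or that read the weights directly. As in \cite{DJ,STIM}, no stabilizing constant is added to $\sigma^2$, since it would destroy the scale invariance.
\end{rem}

\section{Counterexample: no normalization repairs the claim}\label{sec:counter}

According to \cite[Lemma 4.5]{STIM}, every initialization $W_0$ with $\langle W_0,W^*\rangle>0$ should satisfy
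\begin{equation}\label{eq:claim}
\dist\big(W_0,\Opt\big)^2\le\Vert W_0-W^*\Vert^2-\frac{\big(\Vert W^*\Vert^2-\langle W^*,W_0\rangle\big)^2}{\Vert W^*\Vert^2}.
\end{equation}

\begin{rem}
The right-hand side equals $\Vert W_0\Vert^2-\langle W^*,W_0\rangle^2/\Vert W^*\Vert^2$, the squared distance from $W_0$ to the line $\R W^*$. Hence Inequality (\ref{eq:claim}) holds whenever the optimal direction is preserved. The three samples in \cite{DJ} satisfy $y=5x_1+3x_2-6$, and the BN optima found there are the positive multiples of $(5,3)$. So that counterexample disappears when the standard network has a bias.
\end{rem}

We begin with a family of distributions for which the local optima can be computed for all normalizations at once.

\begin{example}\label{ex:rot}
Let $\vartheta$ be a uniform angle and $\bs e=(\cos\vartheta,\sin\vartheta)$. Let $(S,\bs v)$ be independent of $\vartheta$ and take finitely many values in $[0,\sqrt K]\times\R^2$, with $\E S^2=2$. Put $\bs x=S\bs e$ and $y=\langle\bs v,\bs e\rangle$. The first four conditions of $K$-regularity hold, and
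\[
W^*=\tfrac12\E[S\bs v],\qquad\E y^2=\tfrac12\E\Vert\bs v\Vert^2 .
\]
Let $\bs w$ be a unit vector and measure $\vartheta$ from the direction of $\bs w$. Then
\[
z=S\cos\vartheta,\qquad y=\langle\bs v,\bs w\rangle\cos\vartheta+\langle\bs v,\bs w^\perp\rangle\sin\vartheta .
\]
The law of $(S,\bs v,\vartheta)$ does not depend on $\bs w$, and $\sin\vartheta$ has mean zero given $(S,\bs v,\cos\vartheta)$. Therefore, for all $\bs w\neq0$,
\[
\Ch(\bs w,\gamma,\beta)=\E y^2-2\gamma\frac{\langle\bs g,\bs w\rangle}{\Vert\bs w\Vert}+\E\big(\gamma\Phi_J(\bs z)+\beta\big)^2,\qquad
\bs g=\E\big[\Phi_J(\bs z)\cos(\vartheta_J)\,\bs v_J\big],
\]
where neither $\bs g$ nor the last term of the cost depends on $\bs w$.

Suppose $\bs g\ne0$. At a local minimum with $\gamma\neq0$, the vector $\bs w$ must be a positive multiple of $\gamma\bs g$. There is no local minimum with $\gamma=0$. Indeed, it would have $\beta=0$, and a nearby $\bs w$ with $\langle\bs g,\bs w\rangle\ne0$ together with a small $\gamma$ of the same sign has a lower cost. By (\ref{eq:rho}), all nonzero multiples of $\bs g$ are globally optimal. Hence
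\[
\Opt=\R\bs g\setminus\{0\}.
\]
If $\gamma\ne0$ and $\beta$ are fixed, as in \cite{DJ,STIM}, the local optima form one half of this line.
\end{example}

We now add to a noiseless distribution a rotated copy of itself with tiny inputs. The standard network hardly notices the copy. But on a batch that contains no large input, a scale-invariant function must treat the copy exactly as it treats the original.

\begin{thm}\label{thm:counter}
Let $\Phi$ be a positive normalization and $0<r<(1-2/K)^M$. There is a $K$-regular learning distribution with $p=2$ such that $\Opt$ is a line without the origin, whose angle $\theta$ with $\R W^*$ satisfies $\sin\theta>r$. Consequently:
\begin{enumerate}
\item For $W_0=W^*$, the right-hand side of Inequality (\ref{eq:claim}) is zero and the left-hand side exceeds $r^2\Vert W_0\Vert^2$.
\item For a standard Gaussian $W_0$, conditioned on $\langle W_0,W^*\rangle>0$, Inequality (\ref{eq:claim}) fails with probability at least $1/2$.
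\end{enumerate}
Both consequences also hold if $\gamma\neq0$ and $\beta$ are fixed.
\end{thm}

\begin{proof}
Put $q=2/K$, $\lambda=(1-q)^M$, $\bs f=(1,0)$ and $\bs f'=(-\lambda,\sqrt{1-\lambda^2})$. For $0<\eta<1$ let $c_\eta=(1+\eta^2(1-q))^{-1/2}$. In Example \ref{ex:rot} choose
\[
(S,\bs v)=\begin{cases}
\sqrt K\,(c_\eta,\bs f)&\text{with probability }q\quad\text{(large samples)},\\
\sqrt K\,(\eta c_\eta,\bs f')&\text{with probability }q(1-q)\quad\text{(small samples)},\\
(0,0)&\text{otherwise.}
\end{cases}
\]
Then $\E S^2=2$, $\E y^2=2-q$ and $W^*=c_\eta(\bs f+\eta(1-q)\bs f')\to\bs f$ as $\eta\to0$. So the distribution is $K$-regular for small $\eta$.

Let $\zeta$ equal $\cos\vartheta$ on large samples and zero otherwise. Define $\zeta'$ in the same way for small samples. By scale invariance, $\Phi(\bs z)=\Phi(\bs\zeta+\eta\bs\zeta')$. Almost surely, $\bs\zeta$ is either zero or non-constant. Positivity therefore gives $\kappa:=\E[\Phi_J(\bs\zeta)\zeta_J]>0$. Moreover, as $\eta\to0$, the vector $\Phi(\bs z)$ converges almost surely to $\Phi(\bs\zeta)$ on $\{\bs\zeta\ne0\}$, and it equals $\Phi(\bs\zeta')$ on $\{\bs\zeta=0\}$.

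Given $\bs\zeta$, the vector $\bs\zeta'$ has mean zero. The event $\{\bs\zeta=0\}$ has probability $\lambda$, and given this event, $\bs\zeta'$ has the unconditional law of $\bs\zeta$. By bounded convergence,
\[
\frac{\bs g}{\sqrt K}=\E\big[\Phi_J(\bs z)(\zeta_J\bs f+\zeta_J'\bs f')\big]\longrightarrow\kappa(\bs f+\lambda\bs f')=\kappa\sqrt{1-\lambda^2}\,\big(\sqrt{1-\lambda^2},\lambda\big).
\]
Hence $\bs g\neq0$ for small $\eta$, and $\sin\theta\to\lambda>r$. Example \ref{ex:rot} gives the description of $\Opt$ and the first consequence.

A reflection exchanges the two distinct lines $\R\bs g$ and $\R W^*$. So a Gaussian $W_0$ is strictly farther from $\R\bs g$ than from $\R W^*$ with probability $1/2$. This event is invariant under $W_0\mapsto-W_0$, so the conditioning does not change its probability.
\end{proof}

\begin{rem}
If $\Opt$ is nonempty, its closure contains the origin, so $\dist(W_0,\Opt)\le\Vert W_0\Vert$. Letting $K\to\infty$ in Theorem \ref{thm:counter} shows that this trivial bound is sharp at $W_0=W^*$, for every batch size and every positive normalization. Some assumption like positivity is necessary, because for $\Phi=0$ all weights are optimal.
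\end{rem}

\section{Lower bound: every normalization distorts the optimum}\label{sec:lower}

For positive normalizations, Theorem \ref{thm:counter} gives $\Delta_\Phi\ge(1-2/K)^{2M}$. To reach the correct order we give up rotation invariance. The cost can then no longer be computed, and we compare several learning distributions with each other instead. Positivity is not needed.

\begin{thm}\label{thm:lower}
Every normalization satisfies $\Delta_\Phi\ge\delta/82$. This remains true if the supremum in Definition \ref{def:dist} is restricted to distributions with $p=2$ and at most seven distinct samples.
\end{thm}

The proof studies the response of $\Phi$ to entries of relative size $t$. If the distortion is small, a tiny copy of the data forces this response to be at least of order $\delta/t$. A doubling argument shows that it is at most of order $t$. These bounds conflict when $t$ is a small multiple of $\sqrt\delta$.

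\begin{proof}
Put $q=1/K$. Take disjoint events $E_1,E_2,E_3,E_4$ with probabilities $q,q,q,q(1-q)$. Let $\xi_i$ be $\sqrt K\,1_{E_i}$ times a fair sign that is independent of these events. The $\xi_i$ are centered and orthogonal in $L^2$. The first three are exchangeable and have variance one, and $\E\xi_4^2=1-q$. If $z$ is a linear combination of the $\xi_j$ with $j\neq i$, then $\E[\xi_i\mid z]=0$, so
\begin{equation}\label{eq:zero}
\rho(z,\xi_i)=0 .
\end{equation}

Assume $\Delta_\Phi<\delta/82$ and put $t_0=\sqrt\delta/9$. Then $t_0^2/(1+t_0^2)>\Delta_\Phi$. Call a triple $(z,z',n)$ of linear combinations of the $\xi_i$ a \emph{test} if
\begin{itemize}
\item $z,z'\neq0$ and their angle in $L^2$ satisfies $\cos^2\angle(z,z')\le1/(1+t_0^2)$,
\item every $h$ in the span of $z$ and $z'$ satisfies $h^2\le K\,\E h^2$,
\item $n$ is orthogonal to $z$ and $z'$, and $\E n^2\le\E z^2$.
\end{itemize}
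The second condition is automatic in the span of $\xi_1,\xi_2,\xi_3$. Given a test, let the two coordinates of $\bs x$ be an orthonormal basis of the span of $z$ and $z'$, and let $y=z+n$. This distribution is $K$-regular, and $\langle W^*,\bs x\rangle=z$. By (\ref{eq:rho}) and the definition of $\Delta_\Phi$, every test satisfies
\begin{equation}\label{eq:test}
|\rho(z',z+n)|<|\rho(z,z+n)| .
\end{equation}
Each test below involves at most three of the $\xi_i$, hence at most seven distinct samples.

\emph{Step 1: noiseless labels.} Let $\rho_0=\rho(\xi_1,\xi_1)=\rho(\xi_2,\xi_2)$. Replacing $\Phi$ by $-\Phi$ if necessary, we may assume $\rho_0\ge0$. For $t\in[t_0,1]$ put
\[
a(t)=\rho(\xi_1+t\xi_2,\xi_1),\qquad b(t)=\rho(\xi_1+t\xi_2,\xi_2).
\]
The tests $(\xi_1,\xi_1+t\xi_2,0)$ and $(\xi_2,\xi_1+t\xi_2,0)$ show that $\rho_0>0$ and
\begin{equation}\label{eq:AB}
A(t):=|a(t)|/\rho_0<1,\qquad B(t):=|b(t)|/\rho_0<1 .
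\end{equation}

\emph{Step 2: a tiny copy.} Fix $t\in[t_0,1]$ and let
\[
z=\xi_1+t\xi_2,\qquad z'=\xi_1+\eta\xi_4,\qquad n=\xi_4-\eta(1-q)(\xi_1-\xi_2/t).
\]
This is a test for small $\eta>0$. Indeed, $\cos^2\angle(z,z')\le1/(1+t^2)$, the variable $n$ is orthogonal to $z$ and $z'$, and $\E n^2\to1-q$. An element $h=h_1\xi_1+h_2\xi_2+h_4\xi_4$ of the span has $h_4=\eta(h_1-h_2/t)$. If $\eta^2(1+t^{-2})\le1$, then $h_4^2\le h_1^2+h_2^2$, and so $h^2\le K(h_1^2+h_2^2)\le K\,\E h^2$.

Let $\eta\to0$. By (\ref{eq:zero}), $\rho(z,z+n)\to a(t)+tb(t)$. Further,
\[
\Phi(\bs z')\longrightarrow\Psi:=\begin{cases}\Phi(\bs\xi_1)&\text{if }\bs\xi_1\ne0,\\ \Phi(\bs\xi_4)&\text{if }\bs\xi_1=0.\end{cases}
\]
This follows from continuity if $\bs\xi_1$ is non-constant, from $\bs\xi_4=0$ if $\bs\xi_1$ is constant and nonzero, and from scale invariance if $\bs\xi_1=0$.

The event $\{\bs\xi_1=0\}$ has probability $\delta$. Given this event, $\bs\xi_4$ has the unconditional law of $\bs\xi_1$. Let $\mu_0$ and $\sigma_0>0$ be the mean and standard deviation of $\Phi_J(\bs\xi_1)$. Using the symmetry of the signs, we obtain
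\[
\E[\Psi_J\xi_{1,J}]=\rho_0\sigma_0,\qquad\E[\Psi_J\xi_{2,J}]=0,\qquad\E[\Psi_J\xi_{4,J}]=\delta\rho_0\sigma_0,
\]
and
\[
0<\Var\Psi_J\le\E(\Psi_J-\mu_0)^2\le(1+\delta)\sigma_0^2 .
\]
Thus $\lim_{\eta\to0}\rho(z',z+n)\ge\rho_0\sqrt{1+\delta}$, and (\ref{eq:test}) yields
\[
|a(t)+tb(t)|\ge\rho_0\sqrt{1+\delta}.
\]
By (\ref{eq:AB}), this is possible only if $a(t)$ and $b(t)$ have the same sign. It also gives $A(t)+tB(t)\ge\sqrt{1+\delta}\ge1+\frac25\delta$, whence
\begin{equation}\label{eq:large}
tB(t)\ge\tfrac25\delta\qquad\text{and}\qquad1-A(t)\le tB(t).
\end{equation}

\emph{Step 3: doubling.} For $t\in[t_0,\frac18]$ let
\[
z=\xi_1+2t\xi_3,\qquad z'=\xi_1+t\xi_2,\qquad n=\tfrac25(-2t\xi_1+2\xi_2+\xi_3).
\]
Then $\cos^2\angle(z,z')\le1/(1+t^2)$, the variable $n$ is orthogonal to $z$ and $z'$, and $\E n^2=\frac4{25}(5+4t^2)\le\E z^2$. So this is a test. The label
\[
z+n=(1-\tfrac45t)\xi_1+\tfrac45\xi_2+(\tfrac25+2t)\xi_3
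\]
has positive coefficients. By (\ref{eq:zero}), exchangeability and the equal signs found in Step 2, Inequality (\ref{eq:test}) reads
\[
(1-\tfrac45t)A(t)+\tfrac45B(t)<(1-\tfrac45t)A(2t)+(\tfrac25+2t)B(2t).
\]
By (\ref{eq:AB}) and (\ref{eq:large}), $A(2t)-A(t)\le tB(t)$. Hence $(\frac45-t)B(t)\le(\frac25+2t)B(2t)$, that is,
\[
\frac{B(t)}t\le\frac{1+5t}{1-5t/4}\cdot\frac{B(2t)}{2t}\le e^{8t}\,\frac{B(2t)}{2t}.
\]
Apply this to $t_0,2t_0,4t_0,\dots$ until a value $s=2^kt_0\in(\frac18,\frac14]$ is reached. The earlier values sum to less than $s$, and $B(s)<1$. Therefore
\[
\frac{B(t_0)}{t_0}\le\frac{e^{8s}}s\le4e^2<30 .
\]
Together with (\ref{eq:large}) we get $\frac25\delta\le30t_0^2=\frac{30}{81}\delta$, a contradiction.
\end{proof}

\begin{rem}
If $K$ is an integer, all probabilities in the proof are multiples of $1/(2K^2)$. The distributions are then finite learning sets of size $2K^2$ with repeated samples.
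\end{rem}

\section{Upper bound: an optimal normalization}\label{sec:upper}

Priority sampling \cite{DLT} divides the weight of each item by an independent uniform number and compares the resulting priorities. We use $z_j^2$ as the weight and let the largest priority take the place of the batch variance. The point is that its relative error has almost the same law for all data. The idea of an estimator whose relative error has a known law is used by Huber \cite{Hub} to estimate a mean from a random number of samples.

\begin{defn}
\emph{Priority normalization} is given by $\Phi(0,\bs u)=0$ and
\[
\Phi_m(\bs z,\bs u)=\frac{\sqrt M\,z_m}{\sqrt{\max\big\{z_m^2,\ \max_{j\ne m}z_j^2/u_j\big\}}},\qquad\bs z\ne0 .
\]
\end{defn}

This function is scale invariant, bounded by $\sqrt M$ in each entry and continuous at every $\bs z\neq0$. Each $\Phi_m$ has the sign of $z_m$. Hence it is a positive normalization.

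\begin{thm}\label{thm:upper}
Priority normalization satisfies $\Delta_\Phi\le12\delta$.
\end{thm}

\begin{proof}
We may assume $\delta<1/12$. Then $M\ge K$, since otherwise $\delta\ge(1-1/K)^K\ge1/4$. Take a $K$-regular distribution and rescale $y$ so that $\Vert W^*\Vert=1$ and $\E y^2\le2$. Let $\bs w$ be a unit vector at angle $\theta$ from $W^*$. Then $z=\langle\bs w,\bs x\rangle$ satisfies $\E z=0$, $\E z^2=1$, $z^2\le K$ and $\E[zy]=\cos\theta$. By symmetry, we may replace $J$ by $1$ in (\ref{eq:rho}).

Put $V_j=u_j/z_j^2\in(0,\infty]$ and $T=\min_{j\ge2}V_j$. The $V_j$ are independent and identically distributed, their finite values are almost surely distinct, and
\begin{equation}\label{eq:unif}
\Pp(V_j\le t)=\E\min(1,tz^2)=t,\qquad0\le t\le1/K .
\end{equation}
In particular, $\Pp(\min_jV_j>1/K)=\delta$. If $z_1\neq0$, then $\Phi_1^2=M\min(1,z_1^2T)$. So in all cases
\[
\Phi_1^2=M\,\Pp(V_1<T\mid z_1,T),
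\]
which is $M$ times the inclusion probability in \cite[Lemma 1]{DLT}. By exchangeability,
\begin{equation}\label{eq:second}
\E\Phi_1^2=\Pp\big(\min_jV_j<\infty\big)\in[1-\delta,1].
\end{equation}

Now write
\[
\Phi_1=Lz_1+R,\qquad L=\sqrt{M\min(T,1/K)} .
\]
The factor $L$ is independent of the first sample. By (\ref{eq:unif}), $\Pp(L>s)=(1-s^2/M)^{M-1}$ for $0\le s<\sqrt{M/K}$. Hence $\ell=\E L$ does not depend on $\bs w$, and Bernoulli's inequality gives $\ell\ge\int_0^1(1-s^2)\,ds=\frac23$.

Since $z_1^2\le K$, the remainder $R$ vanishes unless $T>1/K$ and $z_1\ne0$. In that case, the inequality $(\sqrt a-\sqrt b)^2\le a-b$ for $a\ge b\ge0$ shows
\[
R^2\le M\big(\min(1,z_1^2T)-z_1^2/K\big)=M\,\Pp(1/K<V_1<T\mid z_1,T).
\]
By exchangeability again, $\E R^2\le\Pp(\min_jV_j>1/K)=\delta$. The event $\{T>1/K\}$ is independent of $y_1$ and has probability $(1-1/K)^{M-1}\le\frac43\delta$. The Cauchy--Schwarz inequality on this event gives
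\[
(\E R)^2\le\tfrac43\delta^2,\qquad|\E[Ry_1]|\le\sqrt{\tfrac83}\,\delta\le\tfrac52\ell\delta .
\]
Since $\E\Phi_1=\E R$, it follows from (\ref{eq:second}) that
\[
(1-\delta)^2\le1-\delta-\tfrac43\delta^2\le\Var\Phi_1\le1,\qquad\big|\E[\Phi_1y_1]-\ell\cos\theta\big|\le\tfrac52\ell\delta .
\]
These bounds hold for every unit vector, including $W^*$. If $\Ch(\bs w)\le\Ch(W^*)$, then (\ref{eq:rho}) implies
\[
\frac{|\cos\theta|+\frac52\delta}{1-\delta}\ge1-\tfrac52\delta .
\]
Thus $|\cos\theta|\ge1-6\delta$ and $\sin^2\theta\le12\delta$.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} prove (\ref{eq:main}). We also obtain a true version of Inequality (\ref{eq:claim}), with an exponentially small correction.

\begin{cor}\label{cor:repair}
Consider priority normalization on a $K$-regular distribution for which $\Ch$ attains its minimum. Every initialization $W_0$ satisfies
\[
\dist\big(W_0,\Opt\big)\le\dist(W_0,\R W^*)+\sqrt{12}\,(1-1/K)^{M/2}\,\Vert W_0\Vert .
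\]
\end{cor}

\begin{proof}
Since $\Phi$ is odd and scale invariant, all nonzero multiples of a globally optimal $\bs w$ lie in $\Opt$. The orthogonal projections onto $\R\bs w$ and $\R W^*$ differ in operator norm by $\sin\angle(\bs w,W^*)\le\sqrt{12\delta}$.
\end{proof}

\begin{rem}
The minimum is attained, for example, if $\bs x$ has a density, because $\Ch(\bs w)$ is then continuous on the unit sphere. By Theorem \ref{thm:counter}, no positive normalization satisfies Corollary \ref{cor:repair} with a correction smaller than $(1-2/K)^M\Vert W_0\Vert$. So the best correction decays exponentially in $M/K$. For this quantity we do not determine the constant in the exponent; the matching bounds (\ref{eq:main}) concern the distortion.
\end{rem}

\begin{rem}
Randomization is not needed in (\ref{eq:main}). For priority normalization, put $\bar\Phi=\E_{\bs u}\Phi$ and $\tau=(\frac1M\sum_m\Var_{\bs u}\Phi_m)^{1/2}$. Fix $\bs a\in\R^M$ with $\sum_ma_m=0$ and $\sum_ma_m^2=M$. Then $\bar\Phi+\tau\bs a$ is a deterministic normalization. Since $\tau$ is symmetric in $\bs z$, exchangeability makes $\tau a_J$ orthogonal to $1$, $y_J$ and $\bar\Phi_J$. The same is true of $\Phi_J-\bar\Phi_J$, and both have second moment $\E\tau^2$. Hence the two normalizations have the same cost function. Both add noise to the output, and we make no claim about their speed of training.
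\end{rem}

\section{Comparison: BN is far from optimal}\label{sec:BN}

Expansions of BN in powers of $1/M$ are known, see \cite{Luo}. For the comparison with (\ref{eq:main}) we need a version that is uniform in $K$ and in the dimension.

\begin{thm}
There are absolute constants $c,C>0$ such that
\[
c\min(1,K/M)^2\le\Delta_{\mathrm{BN}}\le C\min(1,K/M)^2 .
\]
\end{thm}

\begin{proof}
Put $\eps=K/M$. If $\eps$ is bounded away from zero, the upper bound is trivial. The lower bound then follows from Theorem \ref{thm:counter}, since $(1-2/K)^M\ge16^{-1/\eps}$. It remains to consider $\eps\to0$. All error terms below are uniform in $K$, $M$ and the distribution.

Let $a,b$ be centered with $a^2\le K$, $\E a^2=1$ and $\E b^2\le2$. Let $s_{ab}=\overline{ab}-\bar a\bar b$ be their covariance over a batch, where the bar denotes the batch mean, and let $d_{ab}=s_{ab}-\E[ab]$. Then
\begin{equation}\label{eq:mom}
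|\E d_{ab}|=\frac{|\E[ab]|}M\le\eps,\qquad\E d_{ab}^2\le2\Var\overline{ab}+2K\,\E\bar b^2\le8\eps .
\end{equation}
The Chernoff and Hoeffding inequalities give
\begin{equation}\label{eq:tail}
\Pp\big(s_{aa}<\tfrac12\big)\le\Pp\big(\overline{a^2}<\tfrac34\big)+\Pp\big(|\bar a|>\tfrac12\big)\le3e^{-M/(32K)}=O(\eps^4).
\end{equation}

\emph{Lower bound.} In Example \ref{ex:rot} take $\bs v=(S,H)$. Let $(S,H)$ equal $\sqrt K(1,-\frac12)$ or $\sqrt K(\frac12,1)$ with probability $8/(5K)$ each, and $(0,0)$ otherwise. Then $\E S^2=\E H^2=2$ and $\E[SH]=0$. So $W^*=(1,0)$ and the distribution is $K$-regular. For $s\in\{\sqrt K/2,\sqrt K\}$ put $\omega(s)=s^{-1}\E[\Phi_1\cos\vartheta_1\mid S_1=s]$. Then
\[
g_1=\tfrac85\omega(\sqrt K)+\tfrac25\omega(\sqrt K/2),\qquad g_2=\tfrac45\big(\omega(\sqrt K/2)-\omega(\sqrt K)\big).
\]
Let $\tilde\mu$ and $\tilde\sigma^2$ be the batch mean and variance of $z_2,\dots,z_M$, and put $D=z_1-\tilde\mu$. Then $z_1-\mu=(1-\frac1M)D$ and $\sigma^2=(1-\frac1M)(\tilde\sigma^2+D^2/M)$. Since $|D|\le2\sqrt K$, on the event $F=\{\tilde\sigma^2\ge\frac12\}$ we have
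\[
\Phi_1=\sqrt{1-\tfrac1M}\,\Big(\frac D{\tilde\sigma}-\frac{D^3}{2M\tilde\sigma^3}\Big)+O(\sqrt K\eps^2).
\]
Outside $F$ we use $|\Phi_1|\le\sqrt M$ and (\ref{eq:tail}) for $M-1$ samples. Inserting $D=s\cos\vartheta_1-\tilde\mu$ and averaging over $\vartheta_1$ yields
\[
\omega(s)=\sqrt{1-\tfrac1M}\;\E\Big[1_F\Big(\frac1{2\tilde\sigma}-\frac{3s^2+12\tilde\mu^2}{16M\tilde\sigma^3}\Big)\Big]+O(\eps^2).
\]
By (\ref{eq:mom}), $\E[1_F\tilde\sigma^{-k}]\to1$ for $k=1,3$. Hence $g_1=1+o(1)$ and $g_2=(\frac9{80}+o(1))\eps$. All local optima, which are global here, are therefore at angle $(\frac9{80}+o(1))\eps$ from $\R W^*$.

\emph{Upper bound.} Take any $K$-regular distribution and rescale $y$ so that $\Vert W^*\Vert=1$. Let $\bs w(\theta)$, $0\le\theta\le\pi$, run along a great circle from $W^*$ at unit speed. Put $z=\langle\bs w(\theta),\bs x\rangle$ and $z'=dz/d\theta$. Both have variance one and square at most $K$, and
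\[
\E[zy]=\cos\theta,\qquad\E[z'y]=-\sin\theta,\qquad\E[zz']=0 .
\]
Fix $f\in C^2[0,\infty)$ with $f(s)=s^{-1/2}$ for $s\ge\frac12$, and let $G(\theta)=\E[s_{zy}f(s_{zz})]$. For BN we have $\Var\Phi_J=\Pp(s_{zz}>0)$ and $\E[\Phi_Jy_J]=\E[s_{zy}s_{zz}^{-1/2};\,s_{zz}>0]$. Since $s_{zy}^2\le s_{zz}s_{yy}$, the Cauchy--Schwarz inequality and (\ref{eq:tail}) give $\rho(z,y)=G(\theta)+O(\eps^2)$.

The functions $f,f',f''$ are bounded. Taylor expansion at $1$ and (\ref{eq:mom}) show that $\E f(s_{zz})=1+O(\eps)$, and that $\E[d_{ab}f(s_{zz})]$, $\E[d_{ab}f'(s_{zz})]$ and $\E|d_{zy}d_{zz'}|$ are $O(\eps)$. Thus $G(0)=1+O(\eps)$ and
\[
G'(\theta)=\E[s_{z'y}f(s_{zz})]+2\,\E[s_{zy}d_{zz'}f'(s_{zz})]=-\sin\theta+O(\eps).
\]
Suppose $\Ch(\bs w)\le\Ch(W^*)$ for a unit vector $\bs w$. After a change of sign of $\bs w$, we may assume $\rho\geq0$ at $\bs w$. Writing $\bs w=\bs w(\theta)$, we get $G(\theta)\ge G(0)-O(\eps^2)$. Integrating $G'$ gives $2\theta^2/\pi^2\le1-\cos\theta=O(\eps\theta+\eps^2)$. Hence $\theta=O(\eps)$.
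\end{proof}

\begin{rem}
To achieve distortion $\alpha^2$ for a small angle $\alpha$, BN needs a batch size of order $K/\alpha$. Priority normalization needs order $K\log(1/\alpha)$, and by Theorem \ref{thm:lower} no normalization manages with a smaller order.
\end{rem}

\end{document}
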